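\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dH}{d_{\mathrm H}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\conv}{conv}

\title{A Three-Halves Law for Interaction in Differentially Private\\
Federated Estimation over Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

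\begin{document}
\maketitle

\begin{abstract}
In several standard models, fully interactive private federated protocols are
known to have the same minimax rate as simple ones. We determine how much
interaction can gain on a general convex parameter set. Let $m$ clients hold $n$
Gaussian observations each, let the complete transcript be $\rho$-zCDP, and put
$N=\rho mn^2$. Suppose some interactive protocol has risk $\alpha^2$ on a
centrally symmetric convex subset of the unit ball, with $n\alpha^2\log m$
bounded. We show that one round attains risk $O(\alpha^2)$ once the number of
clients is multiplied by $1+\alpha\sqrt N$ and a logarithm. Removing all
interaction therefore raises the normalized budget $N\alpha^2$ to at most the
power $3/2$, in every dimension. This exponent is exact: on some symmetric
polytopes, every protocol with a sublogarithmic number of rounds pays it in full.
Without symmetry, every fixed number of rounds can be exponentially worse than
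full interaction. A main ingredient is a Fano inequality for fully interactive
transcripts that holds for every statistical model and every prior.
\end{abstract}

\noindent\textbf{Keywords:} differential privacy, federated learning,
interaction, Fano's inequality, convex constraints

\section{Introduction}

Differential privacy (DP) \cite{DMNS} limits the influence of any one record on a
released statistic. In the federated version, the records are divided among
clients, and the requirement covers everything that the clients publish while
communicating with a server. The protocol may be a single simultaneous release.
It may also be a long exchange in which each query depends on earlier answers and
the same records are consulted many times. Additional rounds are costly, because
clients must remain available, so it matters how much accuracy they buy.

Cai and Li \cite{CL} proved a van Trees inequality for the whole class of
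public-transcript protocols under zero-concentrated DP (zCDP). For mean
estimation, linear regression, nonparametric regression and functional mean
estimation, their bound matches the risk of restricted protocols. In those
problems, unrestricted interaction leaves the minimax rate unchanged.

Their applications place a smooth prior on a cube inside the parameter set. This
is sharp when the hardest part of the set looks like a cube. Many important sets
do not have this property. On the norm balls that express sparsity or low rank,
the relevant directions are unknown, and an interactive protocol can search for
them before measuring them. The van Trees inequality does not reveal how much
such a search saves. Fano's inequality is the classical tool for sets of general
shape, but its sharp private forms concern noninteractive protocols.

This leaves a general question behind the examples of \cite{CL}. What is the
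largest advantage that interaction can have when the parameter is only known to
lie in a given convex set?

\subsection{Our contributions}

We answer this question, up to logarithmic factors, for the Gaussian location
model with many clients. Write $N=\rho mn^2$ and measure the cost of reaching
squared error of order $\alpha^2$ by the normalized budget $x=N\alpha^2$.

For every centrally symmetric convex set, a fully interactive protocol of cost
$x$ can be replaced by a one-round protocol of cost about $x^{3/2}$
(Theorem~\ref{thm:one}). Each client releases a clipped linear statistic with
Gaussian noise. The bound has no dependence on the dimension or on the set.

The exponent cannot be lowered, even by allowing more rounds. We construct
symmetric polytopes on which $o(\log x)$ rounds cost $x^{3/2-o(1)}$
(Theorem~\ref{thm:sharp}). Symmetry is also necessary: on a convex set without
it, the cost of any fixed number of rounds can be exponential in a power of $x$
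(Theorem~\ref{thm:tree}). Both lower bounds allow shared randomness and reuse of
samples, and they constrain only the complete transcript.
Table~\ref{tab:summary} collects the results.

The upper bound rests on an information inequality for arbitrary models
(Theorem~\ref{thm:ghost}). Suppose an analyst already holds $t$ independent raw
observations, slightly more than any one client holds. Then the entire transcript
adds only $O(N/t)$ nats about the parameter. This yields a Fano inequality in
which metric entropy takes the place of the dimension in the van Trees bound.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Parameter set & Full interaction & Few rounds & Source\\
\midrule
Unstructured mean in $\R^d$ & $d^2$ & $d^2$ (one round) & \cite{CL}\\
Any symmetric convex set & $x$ & $\lesssim x^{3/2}$ (one round)
  & Theorem~\ref{thm:one}\\
Group-norm ball & $\lesssim h^2$ & $\gtrsim h^3$ (one round)
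  & Proposition~\ref{prop:group}\\
A symmetric polytope & $\lesssim h^2$ & $\ge A^{-T}h^3$ ($T$ rounds)
  & Theorem~\ref{thm:sharp}\\
A nonsymmetric polytope & $\lesssim h^2$ & $\ge 2^{h/(3T)}$ ($T$ rounds)
  & Theorem~\ref{thm:tree}\\
\bottomrule
\end{tabular}
\caption{Normalized budget $N\alpha^2$ needed for risk of order $\alpha^2$, in the
regimes stated in the corresponding results and without logarithmic factors.
Here $h$ indexes the size of the set and $A$ is a constant.}
\label{tab:summary}
\end{table}

\subsection{Related work}

\paragraph{Lower bounds for interactive protocols}
The closest work is \cite{CL}. We adopt its model and use its matrix contraction
lemma. In local DP, the dimension-sensitive Fano bound of Duchi, Jordan and
Wainwright \cite{DJW} is for noninteractive channels. Interactive bounds mostly
follow Assouad's method and need a hypercube of alternatives \cite{DJW,DR,ACST23}.
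Liu, Chang and Hu \cite{LCH} recently gave another distribution estimation
problem in which full interaction does not help. These results treat particular
models or priors with product structure.

\paragraph{Separations in local and federated DP}
Interaction gives exponential savings for specially built tasks \cite{KLNRS,JMR},
and sample reuse can help as well \cite{JMNR}. Polynomial savings are known for
quadratic functionals \cite{BRS}, goodness-of-fit testing \cite{BB} and power sums
\cite{Iss}. Interaction in vertically partitioned regression is studied in
\cite{ACC}. Acharya, Canonne, Sun and Tyagi \cite{ACST22} found a polynomial gap
for block-sparse means under information constraints. Our group-norm example is a
convex version of theirs. To our knowledge, earlier work gives neither a
dimension-free bound on the gain over all symmetric convex sets nor a matching
separation from multi-round protocols.

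\paragraph{Adaptive measurements on convex sets}
A parallel question is classical in information-based complexity. Adaptive
choice of deterministic, noiseless linear measurements gains at most a constant
factor in error on symmetric convex sets \cite{GM}. With randomization, Heinrich
\cite{Hein} obtained polynomial gains on mixed-norm balls, and Krieg, Novak and
Ullrich \cite{KNU} bounded the largest gain. Those results count exact
measurements. Here the measurements are noisy, may be nonlinear, and draw on a
common privacy budget.

\paragraph{Techniques}
We use Jayram's Hellinger inequality \cite{Jay}, which Braverman et al.\
\cite{BGMNW} brought to distributed estimation. Our estimator is a
Le Cam--Birg\'e tournament \cite{LeCam,Birge}; see \cite{Ney} for the role of
local entropy under convex constraints without privacy. The hard sets follow the
idea of pointer chasing \cite{NW,JMNR}.

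\paragraph{Notation}
The constants $c,C>0$ are universal unless a subscript shows a dependence, and
they may change between occurrences. We write $\norm\cdot$ for the Euclidean norm
and $\norm\cdot_p$ for the $L^p$ norm of a random variable. The Hellinger distance
is defined by $\dH^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that total variation is
at most $\dH$. A set $\Theta$ is symmetric if $\Theta=-\Theta$.

\section{Federated Learning Setup}

Client $l\in[m]$ holds a dataset $X^{(l)}$ of $n_l$ observations. All
observations are independent with law $P_\theta$, and all spaces are standard
Borel. A protocol begins with public randomness $G_0$. In round $j$, every client
publishes a message $G_j^{(l)}$ computed from its data, its private state and
randomness, and the public history $G_{<j}$. The server may then append a record
computed from public information. After finitely many rounds, the estimator is
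computed from the complete transcript $G$. We write $Q_\theta$ for the law of $G$.

\begin{definition}[\cite{CL}]
A protocol is $(\rho_1,\dots,\rho_m)$-zCDP if, whenever the inputs $x,x'$ differ
in one observation of client $l$, the R\'enyi divergences satisfy
$D_\lambda(G(x)\,\|\,G(x'))\le\lambda\rho_l$ for all $\lambda>1$.
\end{definition}

Throughout, $0<\rho_l\le1$ and $N=\sum_l\rho_ln_l^2$. We use the following
standard facts \cite{BS}. zCDP is preserved by post-processing and adds up under
adaptive composition. Adding $\mathcal N(0,\sigma^2I)$ to a statistic of Euclidean
sensitivity $D$ is $D^2/(2\sigma^2)$-zCDP. Changing $k$ observations multiplies
the zCDP bound by at most $k^2$. Finally, $\int p^\lambda q^{1-\lambda}$ is
jointly convex for $\lambda>1$. Hence the channel $X^{(l)}\mapsto G$ remains
$\rho_l$-zCDP when the other datasets are drawn at random.

Given the data $x$, the first $j$ rounds have a density of the form
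\begin{equation}\label{eq:product}
\prod_{l=1}^m F_{l,j}\bigl(g_{<j},g_j^{(l)}\mid x^{(l)}\bigr).
\end{equation}
Indeed, zCDP makes the transcript laws of all inputs equivalent. Take the law at
one fixed input as the reference measure, integrate out the private states, and
group the one-step likelihood ratios by client. This is the posterior
factorization of \cite[Lemma A.3]{CL}.

Our results on convex sets concern the \emph{Gaussian location model}
\begin{equation}\label{eq:model}
P_\theta=\mathcal N(\theta,I_d),\qquad n_l=n,\qquad\rho_l=\rho,\qquad
\theta\in\Theta,
\end{equation}
where $\Theta$ is a compact subset of the unit ball of $\R^d$. Define
\[
R_T(m;\Theta)=\inf\ \sup_{\theta\in\Theta}\E_\theta\norm{\hat\theta(G)-\theta}^2,
\qquad R_\infty=\inf_TR_T,
\]
where the first infimum is over estimators and zCDP protocols with $m$ clients and
at most $T$ rounds. Thus $R_1$ is the noninteractive minimax risk and $R_\infty$
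is the fully interactive one.

\section{General Bounds on the Value of Interaction}

We first state the information inequality, then the reduction to one round, and
then the matching lower bounds. The proofs are in Appendix~\ref{app:proof}.

\subsection{A Fano inequality for arbitrary models}

Fix $\gamma\in(0,1]$ and put $n_*=\max_ln_l(2+\rho_ln_l^\gamma)$.

\begin{theorem}[Information beyond an independent sample]\label{thm:ghost}
Consider any model $\{P_\theta\}$, any prior on $\theta$, and any zCDP protocol.
Given $\theta$, let $Y$ consist of $t$ independent observations from $P_\theta$,
independent of the data and of $G$. If $t\ge n_*$, then
\[
I(\theta;G\mid Y)\le C_\gamma\,\frac Nt .
\]
\end{theorem}

Balancing this bound against the information in $Y$ gives the following form.

\begin{corollary}[Federated Fano inequality]\label{cor:fano}
Suppose $\E\KL(P_\theta\|P_\circ)\le\eps^2$ for some distribution $P_\circ$. Then
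\[
I(\theta;G)\le C_\gamma\bigl(\eps\sqrt N+n_*\eps^2\bigr).
\]
In particular, if $\theta$ is uniform on $k$ points and can be identified from $G$
with probability at least $1/2$, then
$\log k\le C_\gamma(1+\eps\sqrt N+n_*\eps^2)$.
\end{corollary}

Without privacy, the mutual information can grow linearly in the number of
clients. Under privacy it grows at most like the square root, apart from a term
comparable to the information bound for one client's raw data.

\subsection{One-round protocols for symmetric convex sets}

\begin{theorem}[Removing interaction]\label{thm:one}
In model \eqref{eq:model}, let $\Theta$ be symmetric and convex. Suppose
$R_\infty(m;\Theta)\le\alpha^2$ with $\alpha>0$, and put $N=\rho mn^2$ and
$s=n\alpha^2$. Then $R_1(M;\Theta)\le C\alpha^2$ whenever
\[
M\ge Cm\,\bigl(1+\alpha\sqrt N\bigr)\log(e+N)\,
\exp\bigl(Cs+C\sqrt{s\log m}\bigr).
\]
The one-round protocol needs no shared randomness.
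\end{theorem}

The exponential factor is bounded when $s\log(em)\le1$, and it is $m^{o(1)}$ when
$s=o(\log m)$.

\subsection{Matching lower bounds for few rounds}

\begin{theorem}[The exponent $3/2$ is attained]\label{thm:sharp}
For every $\eps\in(0,1)$ there is $A=A(\eps)$ such that, for every integer
$h\ge A$, some symmetric polytope $\Theta_h$ in the unit ball has the following
properties in model \eqref{eq:model}, for all $a\in(0,1]$.
\begin{enumerate}[label=(\roman*)]
\item If $\rho n\le h$ and $\rho mn^2a^2\ge Ah^2\log^3h$, then
$R_\infty(m;a\Theta_h)\le\eps a^2$.
\item If $A^T\le h^2$, $na^2\log(eMh^2)\le1$ and $\rho Mn^2a^2\le A^{-T}h^3$, then
$R_T(M;a\Theta_h)\ge a^2/4$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Symmetry is necessary]\label{thm:tree}
There are polytopes $\Theta_h'$ in the unit ball with the following properties in
model \eqref{eq:model}. Let $\eps\in(0,1)$, $T\ge1$ and $a\in(0,1]$, and let $h$
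be sufficiently large in terms of $\eps$ and $T$.
\begin{enumerate}[label=(\roman*)]
\item If $\rho n\le h$ and $\rho mn^2a^2\ge C_\eps h^2\log h$, then
$R_\infty(m;a\Theta'_h)\le\eps a^2$.
\item If $na^2\log(eM2^h)\le1$ and $\rho Mn^2a^2\le2^{h/(3T)}$, then
$R_T(M;a\Theta_h')\ge a^2/16$.
\end{enumerate}
\end{theorem}

\subsection{Discussion}

\subsubsection{Rate consequences}
Fix $n$ and $\rho$. Suppose $R_\infty(m;\Theta)=O(m^{-b})$, with $0<b\le1$,
uniformly over a family of symmetric convex sets. Theorem~\ref{thm:one} then gives
\[
R_1(m;\Theta)=O\bigl((m/\log m)^{-2b/(3-b)}\bigr)
\]
over the same family. A polynomial rate therefore remains polynomial without
interaction.

For sharpness, take $n=\rho=1$ and $a^2=c/\log h$ in Theorem~\ref{thm:sharp}.
Full interaction reaches risk $\eps a^2$ with $m=h^{2+o(1)}$ clients. A protocol
with $o(\log m)$ rounds needs $m^{3/2-o(1)}$ clients to get below $a^2/4$. Since
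$\eps$ is arbitrary, no constant-factor loss in risk removes this gap. In
Theorem~\ref{thm:tree}, the choice $n=\rho=1$ and $a^2=1/(3h)$ compares
$O(h^3\log h)$ clients with $2^{h/(3T)}$.

\subsubsection{Origin of the exponent}
An accurate interactive protocol of cost $x$ forces two geometric properties.
First, it distinguishes $0$ from every point of $\Theta$ at distance of order
$\alpha$. From this we extract one fixed linear design of cost $O(x)$ that does
the same. By symmetry and convexity, half the difference of two parameters is
again a parameter, so the design separates every distant pair. Second,
Corollary~\ref{cor:fano} bounds the local entropy of $\Theta$ by $O(\sqrt x)$.
Repeating the design $O(\sqrt x)$ times then makes all the pairwise tests
reliable simultaneously.

\section{Applications}

The derivations for this section are in Appendix~\ref{app:applications}.

\subsection{Lower Bounds from Metric Entropy}

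\begin{proposition}\label{prop:entropy}
Consider any model with a metric $d$ on its parameters. Suppose that, for some
$p,c_0,C_0>0$ and all small $\eps$, there are $\exp(c_0\eps^{-p})$ parameters
that are $\eps$-separated in $d$ and satisfy
$\KL(P_\theta\|P_\circ)\le C_0\eps^2$ for a common $P_\circ$. Then every zCDP
protocol satisfies
\[
\sup_\theta\E_\theta\,d^2(\hat\theta,\theta)\ \ge\
c'\min\bigl\{N^{-1/(1+p)},\ n_*^{-2/(2+p)}\bigr\},
\]
where $c'>0$ depends only on $\gamma$ and the constants in the hypothesis.
\end{proposition}

Univariate regression with smoothness $\beta$ has $p=1/\beta$. The first term is
then the privacy rate $N^{-\beta/(\beta+1)}$ in \cite{CL}, and it is the smaller
term once there are enough clients. The proposition requires neither a
differentiable likelihood nor a hypercube of alternatives.

\subsection{Group Sparsity}

Divide $\theta\in\R^{h^2}$ into $h$ groups $\theta_g\in\R^h$, and let
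$\Theta=\{\theta:\sum_g\norm{\theta_g}\le a\}$ with $a\in(0,1]$. For one round,
this familiar set already shows the largest possible gap.

\begin{proposition}\label{prop:group}
In model \eqref{eq:model}, let $\eps\in(0,1)$ and $h\ge C_\eps$. If $\rho n\le h$
and $\rho mn^2a^2\ge C_\eps h^2\log^3h$, then $R_2(m;\Theta)\le\eps a^2$. If
$na^2\log(eMh^2)\le1$ and $\rho Mn^2a^2\le ch^3$, then $R_1(M;\Theta)\ge a^2/4$.
\end{proposition}

\section{Conclusion}

For Gaussian means on symmetric convex sets and with many clients, the worst-case
price of giving up interaction is the power $3/2$ of the normalized budget. One
round achieves this exponent, and no sublogarithmic number of rounds improves it.
On general convex sets there is no polynomial bound.

Some questions are not settled here. The upper and lower bounds differ by
logarithmic factors. Theorem~\ref{thm:one} also loses its sharp exponent when
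$n\alpha^2$ is of order $\log m$ or larger. In that regime a single client can
locate part of the signal by nonlinear methods, and we do not know the largest
gain from interaction. Finally, it would be useful to know whether
polylogarithmically many rounds always achieve an exponent below $3/2$.

\appendix
\section{Proof}\label{app:proof}

\subsection{Proof of the Fano inequality}

We compare the true transcript with one produced from datasets resampled out of
$Y$. The main step concerns a single client.

\begin{lemma}[Single client resampling]\label{lem:resample}
Let $X\sim P^n$, and let $G$ be the output of a $\rho$-zCDP mechanism with density
$f(g\mid x)$ and marginal density $f_0(g)$. Let $Y_{ij}$, $i\in[n]$, $j\in[k]$, be
independent draws from $P$, independent of $(X,G)$. Put
\[
Z=k^{-n}\sum_{j_1,\dots,j_n}\frac{f(G\mid Y_{1j_1},\dots,Y_{nj_n})}{f_0(G)} .
\]
If $k\ge\max(2,\rho n^\gamma)$, then $\E[-\log Z]\le C_\gamma\rho n/k$.
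\end{lemma}

\begin{proof}
Let $f_i(g\mid x_{\le i})$ be the density of $G$ given $X_{\le i}=x_{\le i}$. Set
\[
Z_i(x_{\le i})=k^{-(n-i)}\sum_{j_{i+1},\dots,j_n}
\frac{f(G\mid x_{\le i},Y_{i+1,j_{i+1}},\dots,Y_{nj_n})}{f_i(G\mid x_{\le i})},
\qquad a_i=\E[-\log Z_i(X_{\le i})].
\]
Then $Z_0=Z$ and $a_n=0$, so it suffices to show
$a_{i-1}-a_i\le C_\gamma\rho/k$. Fix $i$ and write
\[
q_j=\frac{f_i(G\mid X_{<i},Y_{ij})}{f_{i-1}(G\mid X_{<i})},\qquad
z_j=Z_i(X_{<i},Y_{ij}),\qquad
\bar z=Z_{i-1}(X_{<i})=\frac1k\sum_jq_jz_j .
\]

\emph{Moment bounds.} For any datasets $x,x',x''$, Cauchy--Schwarz and group
privacy at orders $2$ and $3$ give
\[
\E_{G\sim f(\cdot\mid x)}\bigl[f(G\mid x')/f(G\mid x'')\bigr]\le e^{4\rho n^2}.
\]
By Jensen's inequality, this persists when the numerator and denominator are
mixtures over datasets. Given $(X,Y)$, both $z_j$ and $\bar z$ are ratios of such
mixtures, and so are their inverses. Hence
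\begin{equation}\label{eq:crude}
\norm{\log z_j}_4+\norm{\log\bar z}_4\le Cn^2 .
\end{equation}
The two mixtures in $q_j$ can be coupled so that their datasets differ only in
entry $i$. Joint convexity gives $\E q_j^\lambda\le e^{\lambda(\lambda-1)\rho}$
for $\lambda\ge1$ and for $\lambda\le0$. Thus
$\E e^{\lambda|\log q_j|}\le2e^{2\lambda^2\rho}$ for $\lambda\ge1$. The choice
$\lambda=\rho^{-1/2}$ gives $\norm{\log q_j}_p\le C_p\sqrt\rho$. Since
$|q-1|\le|\log q|\,e^{|\log q|}$, we obtain, for every $p\ge2$,
\begin{equation}\label{eq:qmom}
\norm{q_j-1}_p\le C_p\sqrt\rho,\qquad\norm{1/q_j}_p\le C_p .
\end{equation}

\emph{Exactly unbiased weights.} Define
\[
w_j=q_j-\frac1{k-1}\sum_{j'\ne j}(q_{j'}-1),\qquad\text{so that}\quad
\sum_jw_j=k .
\]
Given $(X_{<i},G)$, the $q_j$ are independent with mean one. The conditional
Marcinkiewicz--Zygmund inequality and \eqref{eq:qmom} give
\begin{equation}\label{eq:wmom}
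\norm{w_j-q_j}_p\le C_p\sqrt{\rho/k}.
\end{equation}
The variable $z_1$ does not involve $Y_{ij}$ for $j\ne1$. Moreover, $q_1$ is the
conditional density of $X_i$ given $(X_{<i},G)$, with respect to $P$, evaluated at
$Y_{i1}$. Therefore
\begin{equation}\label{eq:exact}
\E[-w_1\log z_1]=\E[-q_1\log z_1]=a_i .
\end{equation}

Let $\mathcal E$ be the event that all $w_j$ are positive. By Markov's inequality
applied to $|w_j-q_j|/q_j$,
\[
\Pr(\mathcal E^c)\le C_pk(\rho/k)^{p/2}\le C_p(\rho/k)^{p/2-1}.
\]
Take $p=6+8/\gamma$. As $\rho/k\le n^{-\gamma}$, this yields
$\Pr(\mathcal E^c)^{1/2}\le C_\gamma\rho/(kn^2)$.

On $\mathcal E$, Jensen's inequality gives
$-\log\bar z\le k^{-1}\sum_jw_j\log\bigl(w_j/(q_jz_j)\bigr)$. We now use symmetry
in $j$, identity \eqref{eq:exact}, the bound
$w\log(w/q)\le(w-q)^2/q+(w-q)$, and $\E(w_1-q_1)=0$. The result is
\[
a_{i-1}-a_i\le\E\frac{(w_1-q_1)^2}{q_1}
+\E\Bigl[\one_{\mathcal E^c}\bigl(|w_1-q_1|+|w_1\log z_1|+|\log\bar z|\bigr)\Bigr].
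\]
By H\"older's inequality and \eqref{eq:crude}--\eqref{eq:wmom}, the first term is
at most $C\rho/k$. The second is at most
$Cn^2\Pr(\mathcal E^c)^{1/2}\le C_\gamma\rho/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ghost}]
For each $l$, form $n_l$ disjoint blocks of $Y$, each of size
$k_l=\lfloor t/n_l\rfloor$. Then $k_l\ge\max\{2,\rho_ln_l^\gamma,t/(2n_l)\}$. Let
$\hat Q_Y$ be the transcript law when the clients independently build their
datasets by drawing one uniform element from each of their blocks. This law
depends only on $Y$, so
\[
I(\theta;G\mid Y)\le\E\KL(Q_\theta\|\hat Q_Y).
\]
Fix $\theta$. By \eqref{eq:product}, $d\hat Q_Y/dQ_\theta=\prod_lZ^{(l)}$, where
$Z^{(l)}$ is the variable of Lemma~\ref{lem:resample} for the channel
$X^{(l)}\mapsto G$ with the other data drawn from $P_\theta$. The expected
divergence is therefore
$\sum_l\E[-\log Z^{(l)}]\le C_\gamma\sum_l\rho_ln_l/k_l\le C_\gamma N/t$.
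\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fano}]
We have $I(\theta;G)\le I(\theta;Y)+I(\theta;G\mid Y)\le t\eps^2+C_\gamma N/t$.
Take $t=\lceil\max(n_*,\sqrt N/\eps)\rceil$. The last claim follows from the
classical Fano inequality.
\end{proof}

\subsection{Reduction to linear designs}

The next lemma is due to Jayram \cite{Jay}. We include the short proof. Let
$Q_\theta^{l\to\theta'}$ be the transcript law when client $l$ samples from
$P_{\theta'}$ and all other clients sample from $P_\theta$.

\begin{lemma}\label{lem:hybrid}
$\dH^2(Q_\theta,Q_{\theta'})\le4\sum_l\dH^2(Q_\theta,Q_\theta^{l\to\theta'})$.
\end{lemma}

\begin{proof}
Let $p_S$ be the transcript density when exactly the clients in $S$ use
$\theta'$. Put $v_S=\sqrt{p_S}-\sqrt{p_\emptyset}$, viewed in $L^2$. For disjoint
$S,S'$, \eqref{eq:product} gives $p_Sp_{S'}=p_{S\cup S'}p_\emptyset$, and hence
$\norm{v_{S\cup S'}}=\norm{v_S-v_{S'}}$. For disjoint $S_1,\dots,S_k$ with $k$
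even,
\[
\sum_{i<j}\norm{v_{S_i}-v_{S_j}}^2\le k\sum_i\norm{v_{S_i}}^2 .
\]
A uniform perfect matching contains each pair with probability $1/(k-1)$. So the
sets can be merged in pairs while multiplying $\sum_i\norm{v_{S_i}}^2$ by at most
$k/(k-1)$. Start with the singletons, padded with empty sets to a power of two,
and iterate. The total factor is at most $\prod_{i\ge1}(1-2^{-i})^{-1}<4$.
\end{proof}

From now on the model is \eqref{eq:model}. Protocols are defined on all datasets,
so $Q_\theta$ makes sense for every $\theta\in\R^d$.

We use the following result \cite[Lemma A.2]{CL}. Let $n$ independent
observations from regular models have total score $S$ and information
$J=\E SS^\top\succ0$, and let $G$ be a $\rho$-zCDP output. Then the matrix
$B=\operatorname{Cov}(\E[S\mid G])$ satisfies
\begin{equation}\label{eq:CL}
B\preceq J,\qquad\Tr(J^{-1}B)\le(e^{2\rho}-1)n\le7\rho n .
\end{equation}

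We need a single matrix that controls the information throughout a ball of
parameters. To find one, split each observation of a client as $X_i=W_i+\xi_i$,
with independent $W_i\sim\mathcal N(\theta,I/2)$ and
$\xi_i\sim\mathcal N(0,I/2)$.

\begin{lemma}[A common design]\label{lem:design}
Let $\norm\theta,\norm{\theta'}\le r$, let $\delta=\theta'-\theta$, and let
$\zeta\in(0,1]$. Put
\[
\Gamma=\exp\bigl(nr^2+2\sqrt{nr^2\log(1/\zeta)}\bigr).
\]
\begin{enumerate}[label=(\alph*)]
\item If $V\in[0,v]$ is generated from $W$ by a fixed kernel, then
$\E_\theta V\le\Gamma\E_0V+v\zeta$ and $\E_0V\le\Gamma\E_\theta V+v\zeta$.
\item Let $G$ be a $\rho$-zCDP output computed from $X$, with law $L_\theta$. Put
$U=\E[2\sum_i\xi_i\mid G,W]$ and $\bar B=\E_0UU^\top$. Then $\bar B\preceq2nI$,
$\Tr\bar B\le14\rho n^2$, and
\[
4\,\dH^2(L_\theta,L_{\theta'})\le\Gamma\,\delta^\top\bar B\delta
+2n\zeta\norm\delta^2 .
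\]
\end{enumerate}
\end{lemma}

\begin{proof}
Under either law of $W$, its log likelihood ratio against the other is
$\mathcal N(n\norm\theta^2,2n\norm\theta^2)$. It exceeds $\log\Gamma$ with
probability at most $\zeta$. This proves (a).

The conditional law of $(\xi,G)$ given $W$ does not involve $\theta$. So neither
does the function $U(G,W)$, nor $B(w)=\E[UU^\top\mid W=w]$. Apply \eqref{eq:CL} to
the observations $X_i\sim\mathcal N(w_i+\eta,I/2)$ at $\eta=0$. Their score is
$2\sum_i\xi_i$ and $J=2nI$. Hence $B(w)\preceq2nI$ and
$\Tr B(w)\le14\rho n^2$ for every $w$, and the same bounds hold for $\bar B$.

Under any parameter $\vartheta$ we have $\E[2\xi_i\mid X,G]=X_i-\vartheta$. The
score of $L_\vartheta$ is therefore $\E_\vartheta[U\mid G]$, and its Fisher
information satisfies $I_G(\vartheta)\preceq\E_\vartheta B(W)$. For
$\norm\vartheta\le r$, part (a) gives
\[
\delta^\top I_G(\vartheta)\delta\le\Gamma\delta^\top\bar B\delta
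+2n\zeta\norm\delta^2 .
\]
Finally, integrating the derivative of the root density along the segment and
using Cauchy--Schwarz gives
$4\dH^2(L_\theta,L_{\theta'})\le\int_0^1\delta^\top I_G(\theta+u\delta)\delta\,du$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

Fix a protocol with $m$ clients and maximal risk at most $2\alpha^2$. For every
$\theta\in\Theta$, its error is below $4\alpha$ with probability at least $7/8$.

\emph{Step 1: a design that separates all pairs.} Let $\delta\in\Theta$ have norm
$8\alpha$. Since $0\in\Theta$, the laws $Q_0$ and $Q_\delta$ are at total variation
distance at least $3/4$. Apply Lemma~\ref{lem:design}(b) to each channel
$X^{(l)}\mapsto G$, with the other data drawn from $P_0$. Use $r=8\alpha$ and
$\zeta=1/(512m(1+s))$. The resulting matrices $\bar B_l$ do not depend on
$\delta$, and $\Gamma\le C\exp(Cs+C\sqrt{s\log m})$. By Lemma~\ref{lem:hybrid},
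\[
\frac9{16}\le\Gamma\sum_l\delta^\top\bar B_l\delta+128ms\zeta
\le\Gamma\sum_l\delta^\top\bar B_l\delta+\frac14 .
\]
Put $B=(2mn)^{-1}\sum_l\bar B_l$ and $\beta=(512\Gamma mn\alpha^2)^{-1/2}$. Then
$B\preceq I$, $\Tr B\le7\rho n$, and $\norm{B^{1/2}\delta}\ge\beta\norm\delta$.

Let $b=16\alpha$. If $\theta,\theta'\in\Theta$ are at distance at least $b$, then
$8\alpha(\theta-\theta')/\norm{\theta-\theta'}$ lies in $\Theta$, by symmetry and
convexity. Consequently
\begin{equation}\label{eq:separate}
\norm{B^{1/2}(\theta-\theta')}\ge\beta\norm{\theta-\theta'}\qquad
\text{for all }\theta,\theta'\in\Theta\text{ with }\norm{\theta-\theta'}\ge b .
\end{equation}

\emph{Step 2: local entropy.} Let $\theta_0\in\Theta$ and $r\ge b$. Take a maximal
$r/2$-separated set of points of $\Theta$ within distance $r$ of $\theta_0$.
Contract it towards $\theta_0$ by the factor $b/r$. The new points lie in
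$\Theta$, are $8\alpha$-separated, and satisfy
$\KL(P_\theta\|P_{\theta_0})\le128\alpha^2$. The protocol identifies each of them
with probability at least $7/8$.

Apply Corollary~\ref{cor:fano} with $\gamma=1/2$, noting that
$n_*\alpha^2\le2s+\sqrt s\,\alpha\sqrt N$. The set has at most $e^H$ points, where
\[
H=C(1+s)(1+\alpha\sqrt N)\ge1 .
\]
Thus, within $\Theta$, every ball of radius $r\ge b$ is covered by $e^H$ balls of
radius $r/2$. Let $\mathcal C$ be a maximal subset of $\Theta$ with pairwise
distances greater than $b$. Iterating the covering down to radius $b/2$ shows that
at most $e^{(j+2)H}$ points of $\mathcal C$ lie within $2^{j+1}b$ of any point of
$\Theta$.

\emph{Step 3: the protocol.} Let $L=C\log(e+\Gamma N)$. Let $\psi(x)$ be the
projection of $B^{1/2}x$ onto the ball of radius $\sqrt{7\rho nL}$. Each of the $M$
clients releases the average of $\psi$ over its data, plus
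$\mathcal N(0,(14L/n)I)$ noise. The sensitivity is $2\sqrt{7\rho L/n}$, so the
release is $\rho$-zCDP. Let $V$ be the average of the $M$ releases.

The map $\psi$ is $1$-Lipschitz. By Gaussian concentration, $\langle u,V-\E V\rangle$
is sub-Gaussian with variance proxy $15L/(Mn)$ for every unit vector $u$. The
variable $\norm{B^{1/2}X}$ has mean at most $\sqrt{14\rho n}$ and is a
$\sqrt{7\rho n}$-Lipschitz function of $X$. Hence, if the constant in $L$ is large,
\[
\norm{\E_\theta V-B^{1/2}\theta}
\le\E\bigl(\norm{B^{1/2}X}-\sqrt{7\rho nL}\bigr)_+
\le C\sqrt{\rho n}\,e^{-L/4}\le\beta b/2 .
\]

\emph{Step 4: the estimator.} For $u\in\mathcal C$, let $\Theta_u$ be the compact
convex set of points of $\Theta$ within $b$ of $u$. Suppose $u,u'\in\mathcal C$
are at distance $D\ge4b$. By \eqref{eq:separate}, the convex sets
$B^{1/2}\Theta_u$ and $B^{1/2}\Theta_{u'}$ are at distance at least $\beta D/2$.
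Choose a hyperplane between them with margin $\beta D/4$ on each side. Say that $u$
\emph{beats} $u'$ if $V$ falls on the side of $u$. The bias of $V$ is at most
$\beta D/8$, so for $\theta\in\Theta_u$,
\[
\Pr_\theta(u'\text{ beats }u)\le\exp\Bigl(-\frac{(\beta D/8)^2Mn}{30L}\Bigr)
\le\exp\bigl(-H(D/b)^2\bigr),
\]
provided $M\ge C\Gamma LHm$. The hypothesis of the theorem implies this condition.

Let $\varrho(u)$ be the largest distance from $u$ to a point that beats it, or $0$
if there is none. Let $\hat\theta$ minimize $\varrho$ over $\mathcal C$, and let
$\theta\in\Theta_u$. If $\norm{\hat\theta-u}\ge4b$, one of these two points beats
the other, so their distance is at most
$\max\{\varrho(u),\varrho(\hat\theta)\}=\varrho(u)$. In all cases
$\norm{\hat\theta-\theta}\le5b+\varrho(u)$. By Step 2,
\[
\E_\theta\varrho(u)^2\le\sum_{j\ge2}4^{j+1}b^2e^{(j+2)H-4^jH}\le Cb^2 .
\]
The risk is therefore at most $C\alpha^2$. \qed

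\subsection{Round elimination}

Let $d_j(\theta,\theta')$ be the total variation distance between the laws of
$G_{\le j}$ under $\theta$ and $\theta'$. In particular $d_0=0$. The next lemma
says that round $j$ cannot examine a direction unless the earlier rounds have
located it.

\begin{lemma}\label{lem:round}
Let $\theta^\circ$ and $\theta_v,\theta_v'$, $v\in[\nu]$, have norm at most $r$,
where $nr^2\log(em\nu)\le1$. Suppose the vectors $\delta_v=\theta_v'-\theta_v$ are
mutually orthogonal and have norm at most $\beta$. Then every $\rho$-zCDP protocol
with $m$ clients satisfies
\[
\frac1\nu\sum_vd_j(\theta_v,\theta_v')\le
\frac1\nu\sum_vd_{j-1}(\theta_v,\theta^\circ)
+C\Bigl(\frac{1+jN\beta^2}\nu\Bigr)^{1/3}.
\]
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:design} with $\zeta=1/(m\nu)$, so that $\Gamma\le e^3$.
Write $\E_\theta^l$ for expectation when client $l$ has parameter $0$ and the
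others have parameter $\theta$. Split the data of client $l$ as
$W^{(l)}+\xi^{(l)}$, and set
\[
U_{l,i}=\E\Bigl[2\sum_k\xi_k^{(l)}\Bigm|G_{\le i},W^{(l)}\Bigr],\qquad
B_{l,i}=\E_\theta^l\bigl[U_{l,i}U_{l,i}^\top\mid G_{<i}\bigr].
\]
By \eqref{eq:product}, $U_{l,i}$ is a parameter-free function of
$(G_{<i},G_i^{(l)},W^{(l)})$. The law of $(G_i^{(l)},W^{(l)})$ given $G_{<i}$
involves only the parameter of client $l$. Hence $B_{l,i}$ is a function of
$G_{<i}$ that does not depend on $\theta$. Lemma~\ref{lem:design}(b) gives
\begin{equation}\label{eq:trace}
\E_\theta^l\Tr B_{l,i}\le14\rho n^2\qquad\text{for every }\theta .
\end{equation}
Put $D_i=\sum_{i'\le i}\sum_lB_{l,i'}$, which is determined by $G_{<i}$.

Fix $v$ and $\tau>0$. Run at most $j$ rounds, and halt before the first round $i$
with $\delta_v^\top D_i\delta_v>\tau$. Let $\sigma$ be the number of rounds
executed. The halted protocol is again $\rho$-zCDP. Denote its transcript laws by
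$\tilde Q$. For client $l$ in this protocol, the variable $U$ of
Lemma~\ref{lem:design}(b) is $U_{l,\sigma}$, with $U_{l,0}=0$.

Let $V_l=\sum_{i\le\sigma}\delta_v^\top B_{l,i}\delta_v$, so that
$\sum_lV_l\le\tau$. The event $\{\sigma\ge i\}$ is determined by $G_{<i}$.
Together with Lemma~\ref{lem:design}(a), this gives
\[
\E_{\theta_v}^l(\delta_v^\top U_{l,\sigma})^2
\le\sum_{i=1}^j\E_{\theta_v}^l\bigl[\one_{\{\sigma\ge i\}}(\delta_v^\top U_{l,i})^2\bigr]
=\E_{\theta_v}^lV_l\le\Gamma\E_{\theta_v}V_l+\tau\zeta .
\]
By Lemmas~\ref{lem:hybrid} and~\ref{lem:design}(b), and since
$n\norm{\delta_v}^2\le4$,
\[
\dH^2(\tilde Q_{\theta_v},\tilde Q_{\theta_v'})
\le\Gamma(\Gamma+m\zeta)\tau+8m\zeta\le C(\tau+1/\nu).
\]
The halted and original transcripts agree unless $\delta_v^\top D_j\delta_v>\tau$,
and this event is determined by $G_{<j}$. Therefore
\[
d_j(\theta_v,\theta_v')\le C\sqrt{\tau+1/\nu}+d_{j-1}(\theta_v,\theta^\circ)
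+\Pr_{\theta^\circ}(\delta_v^\top D_j\delta_v>\tau).
\]
Let $V_{l,v}=\sum_{i\le j}\delta_v^\top B_{l,i}\delta_v$. By
Lemma~\ref{lem:design}(a), the last probability is at most
\[
\sum_l\E_{\theta^\circ}\min(1,V_{l,v}/\tau)
\le\frac\Gamma\tau\sum_l\E^l_{\theta^\circ}V_{l,v}+\frac1\nu .
\]
Orthogonality gives $\sum_v\delta_v^\top B_{l,i}\delta_v\le\beta^2\Tr B_{l,i}$. By
\eqref{eq:trace}, the average of the last display over $v$ is at most
$CjN\beta^2/(\nu\tau)+1/\nu$. Choose $\tau=((1+jN\beta^2)/\nu)^{2/3}$.
\end{proof}

\subsection{Reading coordinates adaptively}

All our interactive protocols use the following subroutine.

\begin{lemma}\label{lem:read}
Let $\norm\theta\le1$, $\eps\in(0,1)$, $\rho n\le q$ and
$Na^2\ge C\eps^{-2}q^2\log(2q/\eps)$. A $\rho$-zCDP protocol can estimate up to $q$
distinct, adaptively chosen coordinates of $\theta$ so that, with probability at
least $1-\eps$, every error is at most $\eps a/\sqrt q$.
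\end{lemma}

\begin{proof}
To read coordinate $k$, each client releases the average sign of that coordinate
in its data, plus $\mathcal N(0,2q/(\rho n^2))$ noise. Each reading costs $\rho/q$.
The data in an unread coordinate are independent of the past transcript. Given the
past, the average release is thus sub-Gaussian about $2\Phi(\theta_k)-1$, where
$\Phi$ is the standard normal distribution function. Its variance proxy is
$1/(mn)+2q/N\le3q/N$. The map $2\Phi-1$ has a Lipschitz inverse on the image of
$[-1,1]$. Clip to that image, invert, and take a union bound over the readings.
\end{proof}

We call the readings \emph{accurate} on this event. Their total squared error is
then at most $\eps^2a^2$. The protocols below stop if they would exceed $q$
readings, and they project the final estimate onto the ball of radius $a$.
Inaccurate readings therefore add at most $4\eps a^2$ to the risk. In each case it
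suffices to prove a risk bound $C\eps a^2$, since $\eps$ can be rescaled.

\subsection{Proof of Theorem~\ref{thm:sharp}}

\emph{Construction.} Take a simple $\Delta$-regular graph on $[h]$, with edge set
$E$, whose second adjacency eigenvalue is at most $\eps^2\Delta/2$. Such graphs
exist for an even $\Delta=\Delta(\eps)$ and all large $h$, because a random regular
graph has second eigenvalue $O(\sqrt\Delta)$ with high probability \cite{Fri}. We
call the vertices \emph{sites}. A nonempty set $S$ of fewer than $\eps^2h/2$ sites
spans fewer than $\eps^2\Delta|S|/2$ edges. Hence
\begin{equation}\label{eq:expander}
\text{a subgraph whose components all have fewer than $\eps^2h/2$ sites has at
most $\eps^2|E|$ edges.}
\end{equation}
Choose unit vectors $c_1,\dots,c_h\in\R^p$, with $p\le C_\eps\log h$, such that
$|\langle c_u,c_{u'}\rangle|\le\eps$ for $u\ne u'$. Normalized random sign vectors
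have this property with positive probability.

A \emph{node} is a pair $(i,u)$ of a site and a label $u\in[h]$. For each neighbor
$i'$ of $i$, the node $(i,u)$ owns a block $(i,u,i')$ of $p$ coordinates. Given a
labeling $y\in[h]^h$, let $\theta(y)$ equal $(h\Delta)^{-1/2}c_{y_{i'}}$ on each
block $(i,y_i,i')$, and zero elsewhere. This is a unit vector in which each
occupied node stores the labels of the neighboring sites. Set
\[
\Theta_h=\conv\{\pm\theta(y):y\in[h]^h\}.
\]

\emph{Proof of (i).} Write $\theta=a\sum_y\lambda_y\theta(y)$ with
$\sum_y|\lambda_y|\le1$. For adjacent sites $i,i'$, put
\[
\mu_{ii'}(u,u')=\sum_{y:\,y_i=u,\ y_{i'}=u'}\lambda_y=\mu_{i'i}(u',u),\qquad
z_{iui'}=\sum_{u'}\mu_{ii'}(u,u')c_{u'} .
\]
Block $(i,u,i')$ of $\theta$ equals $a(h\Delta)^{-1/2}z_{iui'}$. Moreover,
\begin{equation}\label{eq:decode}
\sum_{u,u'}|\mu_{ii'}(u,u')|\le1,\qquad
|\langle z_{iui'},c_{u'}\rangle-\mu_{ii'}(u,u')|\le\eps .
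\end{equation}

To \emph{open} a node is to read all its coordinates. Choose
$k=\lceil4\eps^{-2}\log(1/\eps)\rceil$ independent uniform seed sites and open
every node at these sites. Whenever $(i,u)$ is open and
$|\langle\hat z_{iui'},c_{u'}\rangle|\ge3\eps$, open $(i',u')$ too. Output the
readings on the open nodes and zero elsewhere. We use Lemma~\ref{lem:read} with
$q=\lceil(kh+h\Delta/\eps)\Delta p\rceil\le C_\eps h\log h$. Its conditions hold if
$A$ is large.

Suppose the readings are accurate. Since $q\ge h\Delta p$, each $\hat z_{iui'}$ is
within $\eps$ of $z_{iui'}$. By \eqref{eq:decode}, the search follows a pair only
if $|\mu_{ii'}(u,u')|\ge\eps$. It therefore opens at most $kh+h\Delta/\eps$ nodes
and stays within $q$ readings. It also follows, in both directions, every
\emph{heavy} pair, meaning one with $|\mu_{ii'}(u,u')|\ge5\eps$.

The heavy pairs form a graph on the nodes, and every component that meets a seed
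site is opened entirely. Call a component \emph{large} if it meets at least
$\eps^2h/2$ sites. A large component misses all seeds with probability at most
$\eps^2$. There are at most $|E|/\eps$ heavy pairs, so on average at most
$\eps|E|$ of them lie in missed large components.

Let $F$ be the set of heavy pairs in the other components. By
\eqref{eq:expander}, any one labeling $y$ agrees with at most $\eps^2|E|$ pairs of
$F$. Thus
\[
5\eps|F|\le\sum_F|\mu_{ii'}(u,u')|\le\sum_y|\lambda_y|\,\eps^2|E|\le\eps^2|E|.
\]
Call an edge of $E$ \emph{bad} if it carries a heavy pair whose component misses
the seeds. We have shown that the expected fraction of bad edges is at most
$2\eps$.

If $\{i,i'\}$ is not bad, no unopened node $(i,u)$ belongs to a heavy pair on this
edge. By \eqref{eq:decode},
\[
\sum_{u:\,(i,u)\text{ unopened}}\norm{z_{iui'}}^2
=\sum_{u:\,(i,u)\text{ unopened}}\ \sum_{u'}
\mu_{ii'}(u,u')\langle z_{iui'},c_{u'}\rangle\le6\eps .
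\]
For a bad edge the same sum is at most $1$. Summing over the $h\Delta$ directed
edges, the unopened nodes contribute at most $8\eps a^2$ to the risk. This proves
(i).

\emph{Proof of (ii).} Fix a $T$-round protocol with $M$ clients. Let
$\theta(y,S)$ be $a\theta(y)$ with all nodes at sites in $S$ set to zero. By
K\"onig's theorem, there are permutations $\pi_1,\dots,\pi_\Delta$ of $[h]$ such
that $\pi_1(i),\dots,\pi_\Delta(i)$ are the neighbors of $i$. Let $\pi_0$ be the
identity, and let $S_k(i)=\{\pi_0(i),\dots,\pi_{k-1}(i)\}$ for
$0\le k\le\Delta+1$. With $y$, $i$ and $u$ independent and uniform, define
\[
e_j=\max_k\E\,d_j\bigl(\theta(y,\emptyset),\theta(y,S_k(i))\bigr),\qquad e_0=0 .
\]
Let $y^{i,u}$ be $y$ with its $i$th label replaced by $u$. The vector
$\theta(y,S_{\Delta+1}(i))$ does not depend on $y_i$. Hence
\begin{equation}\label{eq:relabel}
\E\,d_j\bigl(\theta(y,\emptyset),\theta(y^{i,u},\emptyset)\bigr)\le2e_j .
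\end{equation}

Fix $k\le\Delta$ and $y$. For $v=(i,u)$, write $y'=y^{\pi_k(i),u}$, and apply
Lemma~\ref{lem:round} with
\[
\theta_v=\theta(y',S_k(i)),\qquad\theta_v'=\theta(y',S_{k+1}(i)),\qquad
\theta^\circ=\theta(y,\emptyset).
\]
The difference $\delta_v$ has norm $a/\sqrt h$ and is supported on the node
$(\pi_k(i),u)$. These $\nu=h^2$ vectors are therefore orthogonal.

Now average over $y$. The pair $(y',i)$ has the same law as $(y,i)$. By the
triangle inequality and \eqref{eq:relabel},
$\E\,d_{j-1}(\theta_v,\theta^\circ)\le3e_{j-1}$. Summing over $k$ gives
\[
e_j\le(\Delta+1)(3e_{j-1}+\eta),\qquad
\eta=C\Bigl(\frac1{h^2}+\frac{T\rho Mn^2a^2}{h^3}\Bigr)^{1/3}
\le C\bigl((1+T)A^{-T}\bigr)^{1/3}.
\]
Thus $e_T\le(3\Delta+3)^T\eta\le1/8$ if $A$ is large in terms of $\Delta$.

Given an estimator, let $\hat y_i$ be the label of the node at site $i$ on which
the estimate has the largest norm. Under $\theta(y,\emptyset)$, we have
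$\hat y_i=u$ with probability $1/h$. By \eqref{eq:relabel}, the true label is then
found with probability at most $1/h+2e_T\le1/2$.

Suppose $\hat y_i\ne y_i$, and let $b$ be the norm of the estimate on the true
node. Some empty node has estimated norm at least $b$. The squared error at site
$i$ is thus at least $(a/\sqrt h-b)^2+b^2\ge a^2/(2h)$. Summing over the sites
gives Bayes risk at least $a^2/4$. \qed

\subsection{Proof of Theorem~\ref{thm:tree}}

Index the coordinates by the nonroot vertices of the binary tree of depth $h$. For
$y\in\{0,1\}^h$, let $\theta(y)$ be $h^{-1/2}$ times the indicator of the path to
the leaf $y$. Set $\Theta_h'=\conv\{\theta(y)\}$. Every $\theta\in a\Theta'_h$
equals $ah^{-1/2}f$ for a nonnegative flow $f$ that sums to one at each depth.

\emph{Proof of (i).} Read the two children of the root. Then read the children of
every vertex whose estimated flow is at least $2\eps$, and estimate all unread
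coordinates by zero. Use Lemma~\ref{lem:read} with $q=\lceil2h/\eps\rceil$.

Accurate readings give the flows to within $\eps$. So at most $1/\eps$ vertices
are expanded at each depth, and $q$ readings suffice. Every unread vertex has an
ancestor with flow at most $3\eps$. Since the flows sum to one at each depth, the
unread coordinates contribute at most $3\eps a^2$ to the squared error.

\emph{Proof of (ii).} Let $b=\lfloor h/(2T)\rfloor$. Let $\theta^{(j)}(y)$ be
$a\theta(y)$ with all coordinates deeper than $jb$ set to zero. For uniform $y$,
put $e_j=\E\,d_j(a\theta(y),\theta^{(j)}(y))$, so that $e_0=0$.

Fix all bits of $y$ outside positions $(j-1)b+1,\dots,jb$, and let $v$ range over
the $2^b$ values of these positions. Apply Lemma~\ref{lem:round} with
$\theta_v=a\theta(y)$, $\theta_v'=\theta^{(j)}(y)$ and
$\theta^\circ=\theta^{(j-1)}(y)$. The differences lie in disjoint subtrees and have
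norm at most $a$. Hence
\[
e_j\le e_{j-1}+C\bigl((1+T2^{h/(3T)})2^{-b}\bigr)^{1/3},
\]
and $e_T\le1/4$ for large $h$.

Let $y'$ be $y$ with all bits after position $Tb$ flipped. Then
$\norm{a\theta(y)-a\theta(y')}\ge a$, whereas
$\E\,d_T(a\theta(y),a\theta(y'))\le2e_T\le1/2$. Le Cam's two-point bound gives risk
at least $(a^2/8)(1-1/2)=a^2/16$. \qed

\section{Application Derivations}\label{app:applications}

\subsection{Metric entropy}

Choose $\eps^2=c''\min\{N^{-1/(1+p)},n_*^{-2/(2+p)}\}$. If $c''$ is small, then
$c_0\eps^{-p}$ exceeds the bound of Corollary~\ref{cor:fano} at Kullback--Leibler
radius $C_0\eps^2$. So the packing point nearest to $\hat\theta$ is wrong with
probability at least $1/2$. On that event $d(\hat\theta,\theta)\ge\eps/2$. This
proves Proposition~\ref{prop:entropy}.

\subsection{Group sparsity}

For the upper bound, apply a public uniformly random rotation within each group.
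This preserves the model. Let $p=\lceil C\log(h/\eps)\rceil$. By concentration on
the sphere, with probability at least $1-\eps$ the following holds for every $g$:
the norm of the first $p$ coordinates of the group, multiplied by $\sqrt{h/p}$, is
within a factor of two of $\norm{\theta_g}$.

Use Lemma~\ref{lem:read} with $q=\lceil hp+2h/\eps\rceil$. In the first round, read
these $hp$ coordinates. Accurate readings give each rescaled norm to within
$\eps a$. In the second round, read the remaining coordinates of every group whose
estimated rescaled norm is at least $2\eps a$. Estimate the other groups by zero.

A selected group has norm at least $\eps a/2$, so there are at most $2/\eps$ of
them. Every other group has norm at most $6\eps a$. Since
$\sum_g\norm{\theta_g}\le a$, the unselected groups contribute at most $6\eps a^2$
to the squared error. The risk is thus at most $C\eps a^2$.

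For the lower bound, let $\theta(g,y)$ equal $ay/\sqrt h$ on group $g$ and zero
elsewhere, where $y\in\{\pm1\}^h$. Fix $y$. For $v=(g,i)$, let
$\theta_v=\theta(g,y)$, and let $\theta'_v$ be obtained by flipping $y_i$. These
$h^2$ differences are orthogonal and have norm $2a/\sqrt h$. By
Lemma~\ref{lem:round} with $j=1$,
\[
h^{-2}\sum_vd_1(\theta_v,\theta'_v)
\le C\Bigl(\frac1{h^2}+\frac{4\rho Mn^2a^2}{h^3}\Bigr)^{1/3}\le\frac12 .
\]
So even when $g$ is revealed, a uniformly chosen sign of a uniform $y$ is
estimated wrongly with probability at least $1/4$. Each wrong sign costs at least
$a^2/h$. The risk is therefore at least $a^2/4$, which proves
Proposition~\ref{prop:group}.

\end{document}
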